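# A LOWER BOUND FOR NEAREST-CURVE PREDICTION IN FUNCTIONAL NONPARAMETRIC MODELS WITH GAUSSIAN COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch and Benchikh predict the response at a new curve by evaluating a robust k-nearest neighbour (k-NN) estimator at the closest training curve. For infinite-dimensional Gaussian covariates in a Hilbert space, we bound from below the error of every predictor that uses the new curve only through its closest training curve. The bound holds for each regression function separately. It is an explicit rate, $1/\log n$ for Brownian motion, times a Sobolev seminorm that vanishes only on constants. For polynomially decaying eigenvalues and a class of smooth regression functions, and under conditions on the noise, the score, the kernel and $k$, the robust k-NN predictor attains the bound with its constant. In that setting, the same estimator evaluated at the new curve has an error of smaller order.

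*AMS Subject Classification:* 62G08, 62G20, 62G35, 60D05.

*Keywords and phrases:* Functional data; k-nearest neighbour; lower bound; robust estimation; Voronoi partition.

## 1. Introduction

This paper asks how accurately a regression function can be predicted when a new curve is replaced by the closest curve of the training sample. The question comes from Attouch and Benchikh [2], who study the asymptotic normality of a robust version $\widehat\theta$ of the functional k-NN estimator of Burba et al. [7]. In their data analysis [2, Section 4.2], the prediction at a test curve $X$ is $\widehat\theta(X^*)$, where $X^*$ is the training curve closest to $X$. They compare several estimators and score functions by mean absolute error. We want to know how much any better estimator could gain within this scheme.

Earlier results suggest that the replacement is harmless. Xue and Kpotufe [17] show that it preserves the k-NN rate for Hölder functions and designs of finite intrinsic dimension. Györfi and Weiss [11] obtain a similar result in metric spaces under a generalized Lipschitz condition. For the noiseless nearest neighbour error in finite dimension, see Biau and Devroye [3].

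The known lower bounds for functional regression, such as those of Mas [15] and Meister [16], are logarithmic, but they concern the worst function in a class. They say nothing about a given regression function. A linear one, for instance, can be predicted at a polynomial rate (Crambes et al. [8]).

We prove a lower bound that applies to every non-constant regression function $\theta$ and every infinite-dimensional Gaussian covariate in a Hilbert space. It holds whatever values $T_1,\dots,T_n$ are attached to the training curves, even values chosen with knowledge of $\theta$. For Brownian motion in $L^2[0,1]$, with $i^*(X)$ the index of the closest curve, it reads
$$\liminf_{n\to\infty}\ (\log n)\,\mathbb E\,|T_{i^*(X)}-\theta(X)|\ \ge\ \frac38\sqrt{\frac2\pi}\ \mathbb E\|\nabla\theta(X)\|.$$
For non-smooth $\theta$, the last expectation is a total variation and may be infinite. Under additional conditions on the spectrum, the model and the estimator, the predictor of [2] achieves equality. To our knowledge, neither a bound for each regression function nor an exact constant was known for such predictors in infinite dimension.

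Several ingredients have precedents.

- Small balls with random centres were studied by Dereich [9], and the locally exponential behaviour of small ball probabilities by Mas [15].
- Our local limit is the Gaussian–Voronoi tessellation, which Gusakova et al. [10] obtained from sections of high-dimensional Poisson–Voronoi tessellations.
- The concentration of high-dimensional cells appears in Alishahi and Sharifitabar [1].
- The form of the bound is inspired by Bourgain et al. [5]. We use the mollification argument of Brezis [6], who credits it to E. Stein.

Section 2 defines the predictors, Section 3 states the results and Section 4 gives examples. Section 5 concludes, and the appendix contains the proofs.

## 2. Models and estimators

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable Hilbert space. Let $\mu$ be the law of $X$. For an increasing score $\psi$, the robust regression $\theta(x)$ is the zero of $t\mapsto\mathbb E[\psi(Y-t)\mid X=x]$.

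Let $H(x)$ be the $k$-th smallest of the distances $\|X_i-x\|$. The robust k-NN estimator $\widehat\theta(x)$ is the solution $t$ of
$$\sum_{i=1}^n w_i(x)\,\psi(Y_i-t)=0,\qquad w_i(x)=\frac{K(\|X_i-x\|/H(x))}{\sum_{l}K(\|X_l-x\|/H(x))}.$$
Let $i^*(x)$ be the index of the training curve closest to $x$, and put $X^*=X_{i^*(X)}$. The predictor of [2] is $\widehat\theta(X^*)$.

More generally, a *nearest-curve predictor* is a variable $T_{i^*(X)}$, where $(T_1,\dots,T_n,X_1,\dots,X_n)$ is independent of $X$. We measure its error against $\theta(X)$. For $1\le p<\infty$,
$$\mathbb E|T_{i^*(X)}-\theta(X)|^p\ \ge\ V_{n,p}(\theta):=\mathbb E\inf_{c\in\mathbb R^n}\int|c_{i^*(x)}-\theta(x)|^p\,\mu(dx).\tag{1}$$

## 3. Hypotheses and results

The lower bound uses only the first of the following hypotheses.

(H1) $X=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_je_j$, where $(e_j)$ is an orthonormal basis, the $\xi_j$ are independent standard normal variables, $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum\lambda_j<\infty$.

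(H2) For some $a>1$, the sequence $j^a\lambda_j$ lies between two positive constants.

(H3) $\theta(x)=f(Ax)$, where $A$ is a Hilbert–Schmidt operator on $\mathcal F$ and $f:\mathcal F\to\mathbb R$ has a bounded Lipschitz gradient.

(H4) $Y=\theta(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and $\mathbb E|\varepsilon|^\kappa<\infty$ for some $\kappa>0$. The score $\psi$ is bounded and strictly increasing, with a bounded Lipschitz derivative. Moreover $\mathbb E\psi(\varepsilon)=0$ and $\Gamma:=\mathbb E\psi'(\varepsilon)>0$.

(H5) The Borel kernel $K$ lies between two positive constants on $[0,1]$ and vanishes elsewhere.

(H6) $n^\zeta\le k\le n^{1-\zeta}$ for some $\zeta>0$.

**Comments on the hypotheses**

1. (H1) covers every centred Gaussian law with infinite-dimensional support, after restriction to that support.
2. (H3) contains the functional linear model and smooth single- and multiple-index models, with arbitrary directions in $\mathcal F$.
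3. (H4) allows Cauchy noise, and it allows the score $t/\sqrt{1+t^2/2}$ preferred in [2].
4. (H5) excludes the quadratic kernel from Theorem 2. Theorem 1 covers every kernel and every choice of $k$ based on the training sample.

To define the rate, put
$$R(t)=\frac12\sum_{j\ge1}\Big[\log(1+t\lambda_j)-\frac{t\lambda_j}{(1+t\lambda_j)^2}\Big],\qquad t\ge0.$$
This function increases continuously from $0$ to $\infty$. Define $t_n$ and $\delta_n$ by
$$R(t_n)=\log n,\qquad\delta_n=t_n^{-1/2}.\tag{2}$$

To define the constant, write $x^{(j)}=\langle x,e_j\rangle$. Let $\gamma_D$ be the density of $Z=(X^{(1)},\dots,X^{(D)})$, and let $\theta_D(z)=\mathbb E[\theta(X)\mid Z=z]$. For $\theta\in L^p(\mu)$, set
$$\mathcal E_p(\theta)=\lim_{D\to\infty}\int_{\mathbb R^D}|\nabla\theta_D|^p\,\gamma_D\ \in[0,\infty].$$
For $p>1$, the integral is $+\infty$ unless $\theta_D\in W^{1,p}_{\rm loc}$. For $p=1$, it is the integral of $\gamma_D$ against the variation measure $|\nabla\theta_D|$, and is $+\infty$ unless $\theta_D\in BV_{\rm loc}$.

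The integrals increase with $D$ by Jensen's inequality. By martingale convergence, $\mathcal E_p(\theta)=0$ only if $\theta$ is constant $\mu$-almost everywhere, and $\mathcal E_p(\theta)=\mathbb E\|\nabla\theta(X)\|^p$ under (H3).

Throughout, $N$ is a standard normal variable independent of $X$, and $m_p=\mathbb E|N|^p$.

**Theorem 1.** *Assume (H1). For every $1\le p<\infty$ and every $\theta\in L^p(\mu)$,*
$$\liminf_{n\to\infty}\ \delta_n^{-p}\,V_{n,p}(\theta)\ \ge\ m_p\,\mathcal E_p(\theta).\tag{3}$$
*In particular, if a nearest-curve predictor has $L^p$ error $o(\delta_n)$, even along a subsequence, then $\theta$ is constant $\mu$-almost everywhere.*

**Theorem 2.** *Assume (H1)–(H6) and let $1\le p<\infty$.*

(a) *The predictor $\widehat\theta(X^*)$ satisfies*
$$\frac{\widehat\theta(X^*)-\theta(X)}{\delta_n}\xrightarrow{\mathcal D}\|\nabla\theta(X)\|\,N,\qquad\frac{\mathbb E|\widehat\theta(X^*)-\theta(X)|^p}{\delta_n^p}\longrightarrow m_p\,\mathcal E_p(\theta).$$

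(b) *The direct predictor satisfies $\mathbb E|\widehat\theta(X)-\theta(X)|^p=o(\delta_n^p)$. If $Ae_j=0$ for all large $j$, this quantity is $O(\delta_n^{2p})$.*

Combining the two theorems with (1) gives the following.

**Corollary 1.** *Under (H1)–(H6), if $\theta$ is not constant, then*
$$\mathbb E|\widehat\theta(X^*)-\theta(X)|^p\sim V_{n,p}(\theta)\sim m_p\,\mathcal E_p(\theta)\,\delta_n^p.$$

The proofs are in the appendix.

## 4. Applications

### 4.1. Brownian curves

If $\lambda_j\sim cj^{-a}$ with $a>1$, comparison with an integral gives
$$R(t)\sim\frac{(ct)^{1/a}}2\int_0^\infty\Big[\log(1+x^{-a})-\frac{x^a}{(1+x^a)^2}\Big]dx=\frac{\pi(1-a^{-2})}{2\sin(\pi/a)}\,(ct)^{1/a}.$$
Therefore
$$\delta_n\sim\sqrt c\,\Big(\frac{\pi(1-a^{-2})}{2\sin(\pi/a)\,\log n}\Big)^{a/2}.$$

For Brownian motion in $L^2[0,1]$, we have $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$, so $\delta_n\sim3/(8\log n)$. The case $p=1$ of (3) is the bound stated in the introduction. For $p=2$, the Gaussian Poincaré inequality gives $\mathcal E_2(\theta)\ge\operatorname{Var}\theta(X)/\lambda_1$. Hence, for every $\theta\in L^2(\mu)$ and every nearest-curve predictor,
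$$\liminf_{n\to\infty}\ (\log n)^2\,\mathbb E|T_{i^*(X)}-\theta(X)|^2\ \ge\ \frac{9\pi^2}{256}\operatorname{Var}\theta(X).$$
For $\theta(x)=x^{(1)}$ and under (H4)–(H6), the predictor $\widehat\theta(X^*)$ achieves equality, while $\widehat\theta(X)$ has mean squared error $O((\log n)^{-4})$.

### 4.2. Prototype rules and classification

In Theorem 1, $n$ counts only the curves that define the partition. The values $T_i$ may be computed from any amount of further data. Under (H1), the bound therefore applies to the rules of [11], which attach a value to each Voronoi cell of $n$ prototypes drawn from $\mu$.

It also applies to $\theta=\mathbf 1_E$, for any Borel set $E$ with $0<\mu(E)<1$. With Brownian curves and noiseless labels, the 1-NN classifier, and every relabelling of it, has error probability at least $c_E/\log n$ for large $n$, with $c_E>0$. This holds even when $E$ is a half-space.

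## 5. Conclusion and perspectives

Under (H1)–(H6), no change of estimator can improve the nearest-curve predictions of [2], even by a constant factor. The leading error comes entirely from replacing $X$ by $X^*$, and dropping that step improves its order.

The lower bound holds for all infinite-dimensional Gaussian laws and all $\theta\in L^p(\mu)$, but we prove that it is attained only under (H2) and (H3). We do not know whether $\delta_n^{-p}V_{n,p}(\theta)\to m_p\mathcal E_p(\theta)$ for every Lipschitz $\theta$. Non-Gaussian curves and non-Hilbertian distances also remain open.

## 6. Appendix

The letters $c,C$ denote positive constants that do not depend on $n$. We use two standard facts.

(F1) Gaussian measures are log-concave [4]. Hence, if $S$ is half the squared distance from a Gaussian vector with full support to a fixed point, then $\log\mathbb P(S\le s)$ is finite, concave and strictly increasing on $(0,\infty)$, and $S$ has a density. Derivatives of concave functions are taken on the right.

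(F2) A log-concave density on $\mathbb R$ with standard deviation $\sigma$ has its maximum in $[1/(\sqrt{12}\,\sigma),1/\sigma]$, and each of its modes is within $\sqrt3\,\sigma$ of the mean (see [12, 14]).

### 6.1. Finite-dimensional sections of the partition

Assume (H1) and fix $D$. Write $x=(z,w)$, where $z\in\mathbb R^D$ holds the first $D$ coordinates and $w$ the others. Likewise write $X_i=(Z_i,W_i)$, and let $\mu'$ be the law of $W_i$. Put
$$F_w(s)=\mathbb P\big(\tfrac12\|W_1-w\|^2\le s\big),\qquad g_w=\log F_w.$$
Let $R_D$ be defined like $R$, with the sum restricted to $j>D$.

**Lemma 1.** *There are $\eta_n\to0$, $b_n\to\infty$ and Borel sets $\mathcal W_n$ with $\mu'(\mathcal W_n)\to1$ such that, for $w\in\mathcal W_n$,*
$$|g_w(s)+R_D(t_n)|\le b_n\quad\Longrightarrow\quad|g_w'(s)/t_n-1|\le\eta_n.$$

*Proof.* All sums are over $j>D$. Write $w^{(j)}=\sqrt{\lambda_j}\,\xi_j$, $u_j=t\lambda_j$ and $S=\frac12\|W_1-w\|^2$. For fixed $w$,
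$$\Lambda_w(t):=-\log\mathbb Ee^{-tS}=\frac12\sum\Big[\log(1+u_j)+\frac{\xi_j^2u_j}{1+u_j}\Big].\tag{4}$$
Differentiation gives
$$I_w(t):=\Lambda_w(t)-t\Lambda_w'(t)=\frac12\sum\Big[\log(1+u_j)-\frac{u_j}{1+u_j}+\frac{\xi_j^2u_j^2}{(1+u_j)^2}\Big],$$
$$\sigma_w^2(t):=-t^2\Lambda_w''(t)=\sum\Big[\frac{u_j^2}{2(1+u_j)^2}+\frac{\xi_j^2u_j^2}{(1+u_j)^3}\Big].$$

Under the tilted law $e^{\Lambda_w(t)-tS}\,d\mathbb P$, add an independent standard exponential variable to $tS$. The sum has density $v\mapsto e^{\Lambda_w(t)-v}F_w(v/t)$, which is log-concave by (F1). Its mean is $t\Lambda_w'(t)+1$ and its variance is $\sigma_w^2(t)+1$.

Let $t\,s_w(t)$ be a mode of this density. Then $t$ is a supergradient of $g_w$ at $s_w(t)$. By (F2), applied to the height and to the position of the mode,
$$|g_w(s_w(t))+I_w(t)|\le C(1+\sigma_w(t)),\tag{5}$$
where $C$ is an absolute constant.

Now let $w$ have law $\mu'$, and put $J(t)=\sum u_j^2/(1+u_j)^2$. This function increases to infinity and satisfies $J(2t)\le4J(t)$. Direct computation gives
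$$\mathbb EI_w(t)=R_D(t),\qquad\operatorname{Var}I_w(t)\le\tfrac12J(t),\qquad\mathbb E\sigma_w^2(t)=tR_D'(t)\in\big[\tfrac12J(t),\tfrac32J(t)\big].$$
Fix $\eta\in(0,\frac12)$ and $b>0$, and put $t^\pm=(1\pm\eta)t_n$. By (5),
$$g_w(s_w(t^\pm))=-R_D(t^\pm)+O_{\mathbb P}\big(J(t_n)^{1/2}\big).$$
On the other hand, $|R_D(t^\pm)-R_D(t_n)|\ge c\eta J(t_n)$. So, with probability tending to one, every $s$ with $|g_w(s)+R_D(t_n)|\le b$ lies in $(s_w(t^+),s_w(t^-))$. On this interval, concavity gives $t^-\le g_w'(s)\le t^+$. Letting $\eta\to0$ and $b\to\infty$ slowly enough proves the lemma. ∎

By (2), $\log(n\delta_n^D)=R_D(t_n)+O(1)$. For $z$ in a compact set and $n$ large, we can therefore define $s_0$ by
$$n\,\delta_n^D\,(2\pi)^{D/2}\,\gamma_D(z)\,F_w(s_0)=1,$$
and then $g_w(s_0)=-R_D(t_n)+O(1)$.

Let $\omega_n$ be the configuration of the $n$ points
$$(y_i,h_i)=\Big(\frac{Z_i-z}{\delta_n},\ t_n\big(\tfrac12\|W_i-w\|^2-s_0\big)\Big)\in\mathbb R^D\times\mathbb R.$$
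The index $i^*(z+\delta_nv,w)$ is the one that minimizes $h_i+|v-y_i|^2/2$.

For any configuration $\omega$, let $y_\omega(v)$ be the $y$-component of the point minimizing $h+|v-y|^2/2$, with ties broken lexicographically. From now on, $\omega$ is a Poisson process with intensity
$$q(y,h)=(2\pi)^{-D/2}e^h,$$
and $B_L$ is the centred ball of radius $L$ in $\mathbb R^D$.

**Lemma 2.** *Fix $L$, $\alpha>0$ and a compact set $\mathcal K\subset\mathbb R^D$. There is an event $G$ with $\mathbb P(G)\ge1-\alpha$ such that, for every nonnegative measurable functional $\Theta$ of maps $B_L\to\mathbb R^D$,*
$$\mathbb E\,\Theta(y_{\omega_n})\ge(1-o(1))\,\mathbb E[\mathbf 1_G\,\Theta(y_\omega)].$$
*The $o(1)$ is uniform in $\Theta$, $z\in\mathcal K$ and $w\in\mathcal W_n$.*

*Proof.* The points of $\omega_n$ are independent with density $q_n/n$, where
$$q_n(y,h)=(2\pi)^{-D/2}\,\frac{\gamma_D(z+\delta_ny)}{\gamma_D(z)}\cdot\frac{F_w(s_0+h/t_n)}{F_w(s_0)}\cdot\frac{g_w'(s_0+h/t_n)}{t_n}.$$
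By Lemma 1, $q_n/q\to1$ uniformly on compact sets. This limit and those below are uniform in $z\in\mathcal K$ and $w\in\mathcal W_n$.

Let $\Omega_M=\{(y,h):h+(|y|-L)_+^2/2\le M\}$. For large $n$, concavity of $g_w$ gives $F_w(s_0+h/t_n)/F_w(s_0)\le\max(e^{h/2},e^{2h})$ for all $h$. The ratio $\gamma_D(z+\delta_ny)/\gamma_D(z)$ is bounded. Integrating first in $h$ and using dominated convergence in $y$, we get
$$Q_n:=\int_{\Omega_M}q_n\longrightarrow Q:=\int_{\Omega_M}q<\infty.$$

Let $G$ be the event that $\omega\cap\Omega_M$ has at most $M'$ points, all of norm at most $M'$, and that one of them satisfies $h+(|y|+L)^2/2\le M$. Taking $M$ and then $M'$ large gives $\mathbb P(G)\ge1-\alpha$. For a configuration with these properties, no point outside $\Omega_M$ is a minimizer at any $v\in B_L$. Its restriction to $\Omega_M$ thus determines the map on $B_L$.

At a configuration $\{(y_l,h_l)\}_{l\le m}$, the density of the law of $\omega_n\cap\Omega_M$ with respect to that of $\omega\cap\Omega_M$ is
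$$\frac{n!}{(n-m)!\,n^m}\Big(1-\frac{Q_n}n\Big)^{n-m}e^{Q}\prod_{l\le m}\frac{q_n}{q}(y_l,h_l).$$
This tends to $1$ uniformly over the configurations allowed by $G$. ∎

For $\varphi\in L^p(B_L)$, put
$$\mathcal O(\varphi,\omega)=\inf_{T:\mathbb R^D\to\mathbb R}\ \frac1{|B_L|}\int_{B_L}|\varphi(v)-T(y_\omega(v))|^p\,dv.$$
Its $p$-th root is the distance from $\varphi$ to a subspace. It is therefore a seminorm in $\varphi$, which vanishes on constants and is at most $\sup|\varphi|$.

By rotation invariance, $\mathbb E\,\mathcal O(\langle b,\cdot\rangle,\omega)=c_{D,L}|b|^p$ for $b\in\mathbb R^D$ and some constant $c_{D,L}$. Put $c_D=\sup_Lc_{D,L}$.

**Lemma 3.** $\liminf_{D\to\infty}c_D\ge m_p$.

*Proof.* Consider the stationary field $U(v)=\exp\min_{(y,h)\in\omega}(h+|v-y|^2/2)$. For $u>0$, the set
$$P(v,u)=\{(y,h):h+|v-y|^2/2\le\log u\}$$
has $q$-measure $u$. The parallelogram identity gives
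$$P(v,u)\cap P(v',u)\subset P\big(\tfrac{v+v'}2,\ ue^{-|v-v'|^2/8}\big).$$
Since $U(v)>u$ means that $\omega$ avoids $P(v,u)$, it follows that
$$\mathbb P(U(v)>u)=e^{-u},\qquad0\le\operatorname{Cov}\big(\mathbf 1_{\{U(v)>u\}},\mathbf 1_{\{U(v')>u\}}\big)\le e^{-|v-v'|^2/8}.\tag{6}$$

The infimum defining $\mathcal O$ splits into a sum over the cells of the points $(y,h)$. Fix $r_0<L$. Keep only the points with $|y|\le L-r_0$, and only the part of each cell within distance $r_0$ of $y$. The Mecke formula [13, Theorem 4.1] and stationarity give
$$c_{D,L}\ge\Big(1-\frac{r_0}L\Big)^D\int_{\mathbb R}\frac{e^h}{(2\pi)^{D/2}}\ \mathbb E\inf_{c\in\mathbb R}\int_{|v|\le r_0}|v_1-c|^p\,\mathbf 1_{\{U(v)>e^{h+|v|^2/2}\}}\,dv\ dh.$$
Pass to polar coordinates, move the infimum inside the radial integral, and substitute $u=e^{h+r^2/2}$. Letting $L\to\infty$ and then $r_0\to\infty$, we obtain
$$c_D\ge\int_0^\infty\mathbb E\inf_c\int|v_1-c|^p\,\mathbf 1_{\{U(v)>u\}}\,\sigma_{r_D}(dv)\ du.\tag{7}$$
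Here $\sigma_r$ is the uniform probability on the sphere of radius $r$, and $r_D^2$ is a $\chi^2_D$ variable independent of $\omega$.

Fix $u$, and let $\nu_D$ be the image of the measure $\mathbf 1_{\{U>u\}}\sigma_{r_D}$ under $v\mapsto v_1$. We have $r_D/\sqrt D\to1$ in probability. So the first coordinate under $\sigma_{r_D}$ tends in law to $N$, and the distance between two independent points tends to infinity.

Let $\chi$ be bounded and continuous. By (6), the conditional mean of $\int\chi\,d\nu_D$ given $r_D$ tends to $e^{-u}\mathbb E\chi(N)$, and its conditional variance tends to zero. Thus $\nu_D\to e^{-u}\mathcal N(0,1)$ weakly, in probability.

The functional $\nu\mapsto\inf_c\int|x-c|^p\,\nu(dx)$ is lower semicontinuous at this limit. Indeed, if $|c|\to\infty$ along a sequence the integrals diverge, and if $c$ converges the portmanteau theorem applies. Its value at the limit is $e^{-u}m_p$. Fatou's lemma in (7) finishes the proof. ∎

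### 6.2. Proof of Theorem 1

Fix $D$, $L$, $\alpha>0$ and an open ball $\mathcal B\subset\mathbb R^D$. Take $G$ from Lemma 2, and define the seminorm
$$|\varphi|_G=\big(\mathbb E[\mathbf 1_G\,\mathcal O(\varphi,\omega)]\big)^{1/p}.$$
Let $\rho$ be a smooth probability density supported in a small ball around the origin.

For all sufficiently small shifts $b$, we have $\gamma_D(z_0)\le(1+\alpha)\gamma_D(z_0+b)$ on $\mathcal B$. Hence, if the support of $\rho$ is small and $n$ is large, every measurable $\Phi\ge0$ satisfies
$$(1+\alpha)\int\Phi\,\gamma_D\ \ge\ \int_{\mathcal B}\gamma_D(z_0)\int\rho(z_0-z)\,\frac1{|B_L|}\int_{B_L}\Phi(z+\delta_nv)\,dv\,dz\,dz_0.$$

Apply this to $\Phi(z)=|c_{i^*(z,w)}-\theta(z,w)|^p$. Whatever $c\in\mathbb R^n$ is, the innermost average is at least $\mathcal O(\theta(z+\delta_n\cdot,w),\omega_n)$. Integrate over $w\in\mathcal W_n$, take the infimum in $c$, and take expectations. Lemma 2 gives
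$$(1+\alpha)V_{n,p}(\theta)\ge(1-o(1))\int_{\mathcal B}\gamma_D(z_0)\int_{\mathcal W_n}\int\rho(z_0-z)\,|\theta(z+\delta_n\cdot,w)|_G^p\,dz\,\mu'(dw)\,dz_0.$$

The seminorm does not depend on $(z,w)$. We may therefore apply Jensen's inequality to the two inner integrals, whose total mass is at most one:
$$(1+\alpha)V_{n,p}(\theta)\ge(1-o(1))\int_{\mathcal B}\gamma_D(z_0)\,|\varphi_n(z_0+\delta_n\cdot)|_G^p\,dz_0,\tag{8}$$
where $\varphi_n=\rho*\int_{\mathcal W_n}\theta(\cdot,w)\,\mu'(dw)$.

Since $\mu'(\mathcal W_n)\to1$, the functions $\varphi_n$ converge to $\varphi=\rho*\theta_D$ locally uniformly, together with all their derivatives. Taylor's formula then gives, uniformly in $z_0\in\mathcal B$,
$$\delta_n^{-p}\,|\varphi_n(z_0+\delta_n\cdot)|_G^p\longrightarrow|\langle\nabla\varphi(z_0),\cdot\rangle|_G^p\ \ge\ (c_{D,L}-\alpha L^p)_+\,|\nabla\varphi(z_0)|^p.$$
By (8),
$$\liminf_n\delta_n^{-p}V_{n,p}(\theta)\ge\frac{(c_{D,L}-\alpha L^p)_+}{1+\alpha}\int_{\mathcal B}|\nabla(\rho*\theta_D)|^p\,\gamma_D.$$

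Shrink the support of $\rho$, and use the lower semicontinuity of the weighted Sobolev seminorm (of the weighted variation if $p=1$). Then let $\alpha\to0$ and $\mathcal B\uparrow\mathbb R^D$, and take the supremum over $L$. For every $D$ with $c_D>0$, this gives
$$\liminf_n\delta_n^{-p}V_{n,p}(\theta)\ge c_D\int|\nabla\theta_D|^p\,\gamma_D.$$
Letting $D\to\infty$ and using Lemma 3 proves (3). ∎

### 6.3. The displacement of the neighbours

Write $\|\cdot\|_m$ for the $L^m(\mathbb P)$ norm, and put
$$F_x^j(s)=\mathbb P\Big(\tfrac12\sum_{l\ne j}(X^{(l)}-x^{(l)})^2\le s\Big).$$

**Lemma 4.** *Assume (H1). Let $x+\Delta$ have the law $\mu$ conditioned on $B(x,r)$, and suppose that $(\log F_x^j)'(r^2/2)\ge t>0$. Then, for $m\ge1$ and every Borel function $\chi$ with $|\chi|\le1$,*
$$\|\Delta^{(j)}\|_m\le\frac{C_m}{\sqrt t}+\frac{|x^{(j)}|}{1+t\lambda_j},\qquad\big|\mathbb E[\chi(\|\Delta\|)\,\Delta^{(j)}]\big|\le\frac{|x^{(j)}|}{\lambda_j}\,\mathbb E|\Delta^{(j)}|^2.$$

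*Proof.* The density of $\Delta^{(j)}$ at $u$ is proportional to
$$\exp\Big(-\frac{(x^{(j)}+u)^2}{2\lambda_j}-\frac{tu^2}2\Big)\cdot e^{tu^2/2}F_x^j\Big(\frac{r^2-u^2}2\Big).$$
The first factor is Gaussian, with mean $-x^{(j)}/(1+t\lambda_j)$ and variance at most $1/t$. The second is nonincreasing in $|u|$ by (F1), so it can only decrease the moments of $|u|$. This proves the first bound.

Given $|\Delta^{(j)}|$ and the other coordinates, the mean of $\Delta^{(j)}$ is $-|\Delta^{(j)}|\tanh(x^{(j)}|\Delta^{(j)}|/\lambda_j)$. This proves the second. ∎

From now on, assume (H1)–(H6). Then $t_n\asymp(\log n)^a$. Call an event *negligible* if its probability is $O(\delta_n^m)$ for every $m$. All $L^m$ norms of $\|X\|+\max_i\|X_i\|$ are $O(\sqrt{\log n})$. By the Cauchy–Schwarz inequality, negligible events can therefore be discarded in the next lemma.

Let $X^\circ$ stand for either $X$ or $X^*$, and put
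$$w_i=w_i(X^\circ),\qquad\Delta_i=X_i-X^\circ,\qquad\overline\Delta=\sum_iw_i\Delta_i.$$
By (H5), $w_i\le C/k$.

**Lemma 5.** *For every $m\ge2$,*
$$\sup_j\|(X^*-X)^{(j)}\|_m=O(\delta_n),\qquad\sup_j\mathbb E\sum_iw_i|\Delta_i^{(j)}|^m=O(\delta_n^m).$$
*Moreover, $\|\overline\Delta^{(j)}\|_m=O(\delta_n^2)$ for each fixed $j$.*

*Proof.* **Step 1: the slope condition of Lemma 4.** Put $\beta=2/(a-1)$. By (H2), $\sum_l\log(1+t\lambda_l)\asymp t^{1/a}$ for large $t$, even with one term removed. Chernoff's inequality and the formula (4) give $F_x^j(r^2/2)\le\exp(tr^2/2-ct^{1/a})$. Optimizing in $t$, we get for small $r$
$$F_x^j(r^2/2)\le\exp(-c_1r^{-\beta})\qquad\text{for all }x\text{ and }j.\tag{9}$$

Let $\Lambda_X$ be the sum (4) over all coordinates of $X$. Then $\mathbb Ee^{\Lambda_X(t)/2}\le\exp(Ct^{1/a})$. So $\Lambda_X(t)\le C't^{1/a}$ outside an event of probability $\exp(-t^{1/a})$. Also,
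$$\mu(B(X,r))\ge e^{-\Lambda_X(t)}-e^{-tr^2/2}.$$
Choosing $t$ with $tr^2=4C't^{1/a}$ gives, for small $r$,
$$\mathbb P\big(\mu(B(X,r))<\exp(-C_1r^{-\beta})\big)\le\exp(-cr^{-\beta}).\tag{10}$$

Put $r_n=(\log n)^{-1/\beta}$. Choose $M_1$ and $M_2$ so that
$$C_1M_1^{-\beta}\le\zeta/2,\qquad C_1M_2^{-\beta}\le\tfrac12c_1(2M_1)^{-\beta}.$$
Let $\mathcal X_n$ be the set of $x$ with $\mu(B(x,M_lr_n))\ge n^{-C_1M_l^{-\beta}}$ for $l=1,2$. By (10), the event $\{X\notin\mathcal X_n\}$ is negligible. By (H6) and a binomial tail bound, so is $\{H(X)>M_1r_n\}$. Note also that $\|X^*-X\|\le H(X)$ and $H(X^*)\le2H(X)$.

Let $x\in\mathcal X_n$ and $\|x'-x\|\le2M_1r_n$. The ball $B(x',(2M_1+M_2)r_n)$ contains $B(x,M_2r_n)$. Together with (9), this shows that $\log F_{x'}^j(r^2/2)$ increases by at least $c\log n$ as $r$ goes from $2M_1r_n$ to $(2M_1+M_2)r_n$. Since $r_n^{-2}\log n\asymp t_n$, concavity gives
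$$(\log F_{x'}^j)'(r^2/2)\ge ct_n\qquad\text{for all }j\text{ and all }r\le2M_1r_n.\tag{11}$$

**Step 2: the nearest curve.** Given $X$ and the distance $r$ to its second neighbour, $X^*$ has the law $\mu$ conditioned on $B(X,r)$. The first claim follows from Lemma 4, (11) and
$$\frac{|X^{(j)}|}{1+ct_n\lambda_j}\le C\delta_n|\xi_j|.$$
By the triangle inequality, it also follows that for both choices of $X^\circ$,
$$\sup_j\Big\|\frac{X^{\circ(j)}}{1+ct_n\lambda_j}\Big\|_m=O(\delta_n).\tag{12}$$

**Step 3: the $k$ neighbours.** Let $B^\circ$ be the open ball $B(X^\circ,H(X^\circ))$. If $X^\circ=X$, condition on $X$ and $H(X)$. The $k-1$ sample curves in $B^\circ$ are then independent with law $\mu(\cdot\mid B^\circ)$.

If $X^\circ=X^*$, condition on $X$, $X^*$ and $H(X^*)$, and put $B_0=B(X,\|X^*-X\|)$. The $k-2$ sample curves in $B^\circ$ other than $X^*$ are then independent with law $\mu(\cdot\mid B^\circ\setminus B_0)$.

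Here $\mu(B_0)$ is distributed as the minimum of $n$ uniform variables. The ratio $\mu(B^\circ\setminus B_0)/(1-\mu(B_0))$ is distributed as the $(k-1)$-th smallest of $n-1$ uniform variables. So, outside a negligible event,
$$\mu(B_0)\le\frac{\sqrt k}{4n},\qquad\mu(B^\circ)\ge\frac k{4n}.$$
The conditional law then has density at most $2$ with respect to $\mu(\cdot\mid B^\circ)$, and is within $k^{-1/2}$ of it in total variation.

In both cases, outside a negligible event determined by the conditioning variables, (11) applies to $B^\circ$ and $H(X^\circ)\le1$. The single curve on the boundary of $B^\circ$ contributes $O(1/k)$, which is smaller than every power of $\delta_n$. Lemma 4 and (12) give the second claim.

For the third claim, note that
$$|\overline\Delta^{(j)}|\le\frac Ck\Big|\sum_iK\big(\|\Delta_i\|/H(X^\circ)\big)\,\Delta_i^{(j)}\Big|.$$
By Lemma 4, (12) and Hölder's inequality, the conditional mean of an interior term is $O(\delta_n^2+k^{-1/2})$ in $L^m$, for fixed $j$. The centred interior terms are conditionally independent and bounded, so their average is $O(k^{-1/2})$ in $L^m$. Hypothesis (H6) completes the proof. ∎

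### 6.4. Proof of Theorem 2

**Step 1: from coordinates to vectors.** Changing the signs of any set of coordinates, in all curves at once, preserves their joint law and all distances. Let $\Xi$ be $X^*-X$, or $\overline\Delta$, or $\Delta_I$ with $I$ drawn according to the weights $w_i$. In each case the law of $\Xi$ is invariant under these sign changes. The Khintchine–Kahane and Minkowski inequalities give, for $m\ge2$,
$$\big\|\,\|A\Xi\|\,\big\|_m^2\le C_m\sum_j\|Ae_j\|^2\,\|\Xi^{(j)}\|_m^2.\tag{13}$$

Put $S_n=\sum_iw_i\|A\Delta_i\|^2$. By Lemma 5, (13), Jensen's inequality and dominated convergence in $j$, we have in every $L^m$
$$\|A(X^*-X)\|=O(\delta_n),\qquad S_n=O(\delta_n^2),\qquad\|A\overline\Delta\|=o(\delta_n).\tag{14}$$
The last term is $O(\delta_n^2)$ if $Ae_j=0$ for all large $j$.

**Step 2: the error at the centre $X^\circ$.** Put $d_i=\theta(X_i)-\theta(X^\circ)$ and $\varepsilon_i=Y_i-\theta(X_i)$. By (H3),
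$$\Big|\sum_iw_id_i\Big|\le C\big(\|A\overline\Delta\|+S_n\big),\qquad\sum_iw_id_i^2\le CS_n.$$
By (H4), the function $\Psi(u)=\mathbb E\psi(\varepsilon+u)$ satisfies $|\Psi(u)-\Gamma u|\le Cu^2$.

Let $E_n=C_0(\|A\overline\Delta\|+S_n+\delta_n^2)$. If $C_0$ is large and $c_0$ is small, then on the event $\{E_n\le c_0\}$,
$$\sum_iw_i\Psi(d_i-E_n)\le-\Gamma E_n/2,\qquad\sum_iw_i\Psi(d_i+E_n)\ge\Gamma E_n/2.$$
The event $\{E_n>c_0\}$ is negligible by (14) and Markov's inequality. On its complement, condition on the curves. Monotonicity of $\psi$ and Hoeffding's inequality show that
$$|\widehat\theta(X^\circ)-\theta(X^\circ)|\le E_n\tag{15}$$
fails with probability at most $2\exp(-ck\delta_n^4)$. So (15) holds outside a negligible event.

To control that event, let $\widehat\varepsilon$ solve $\sum_iw_i\psi(\varepsilon_i-\widehat\varepsilon)=0$. Monotonicity gives
$$|\widehat\theta(X^\circ)-\theta(X^\circ)|\le\max_i|d_i|+|\widehat\varepsilon|,$$
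and the first term is $O(\sqrt{\log n})$ in every $L^m$.

Choose $u_0>0$ with $\psi(-u_0)<0<\psi(u_0)$. Since $\psi$ is bounded and $w_i\le C/k$, the inequality $|\widehat\varepsilon|>u+u_0$ forces $|\varepsilon_i|>u$ for at least $ck$ of the $k$ neighbours. Therefore
$$\mathbb P(|\widehat\varepsilon|>u+u_0)\le2^k(Cu^{-\kappa})^{ck},$$
and each moment of $\widehat\varepsilon$ is bounded for large $n$.

By the Cauchy–Schwarz inequality, (14) and (15),
$$\|\widehat\theta(X^\circ)-\theta(X^\circ)\|_m=o(\delta_n)\quad\text{for every }m.\tag{16}$$
The bound is $O(\delta_n^2)$ if $Ae_j=0$ for all large $j$. Taking $X^\circ=X$ proves (b).

**Step 3: the limit law.** By (16) with $X^\circ=X^*$, (H3) and (14), we have in every $L^m$
$$\widehat\theta(X^*)-\theta(X)=\langle\nabla f(AX),A(X^*-X)\rangle+o(\delta_n).\tag{17}$$

Fix $D$. Given $X=(z,w)$, the first $D$ coordinates of $(X^*-X)/\delta_n$ form the vector $y_{\omega_n}(0)$. The change of variable $h'=h+|y|^2/2$ turns $q$ into the product of the standard Gaussian density in $y$ and $e^{h'}$. Hence $y_\omega(0)$ has law $\mathcal N(0,I_D)$.

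Apply Lemma 2 to indicators and let $\alpha\to0$. The law of $y_{\omega_n}(0)$ then tends to $\mathcal N(0,I_D)$ in total variation, uniformly for $z$ in compact sets and $w\in\mathcal W_n$. These $D$ coordinates are thus asymptotically standard normal and independent of $X$.

By (13) and Lemma 5, the other coordinates contribute to (17) at most
$$C\delta_n\Big(\sum_{j>D}\|Ae_j\|^2\Big)^{1/2}$$
in $L^2$. Letting $D\to\infty$, and using $\nabla\theta(X)=A^*\nabla f(AX)$, gives the convergence in distribution in (a). By (14) and (17), the normalized error is bounded in every $L^m$ for large $n$, so its absolute moments converge as well. ∎
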